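# Secant curvature decides the edge of stability: an exact criterion and the limiting sharpness at every depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient descent with a large learning rate $h$ often stops at a minimizer whose sharpness is just below $2/h$. Wang, Xu, Zhao and Tao (2023) proved this for one family of objectives $F(xy)$ and asked which objectives behave this way. Other works give sufficient conditions. We give a necessary and sufficient one for objectives $F(g(u))$, where $g$ is a homogeneous polynomial network of any width and any degree $L\ge2$, and $F$ is an analytic single-well loss that is subquadratic on at least one side. In the limit of large initialization, the worst-case limiting sharpness is $2/(\sigma h)$, where $\sigma\ge1$ is an explicit secant curvature of $F$. The edge of stability is therefore reached from almost every initialization if and only if $\sigma=1$. In the nondegenerate case we find the gap to $2/h$ with its leading constant; its order is $h^{1/(L-1)}$. The learning rate may exceed the initial stability limit by any fixed factor. For the family of Wang et al., extended to degrees of regularity $a\in(0,2)$, the criterion holds exactly when $a\le1+\frac23\log2$.

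## 1 Introduction

Gradient descent (GD) is routinely run with a learning rate $h$ too large for the descent lemma to apply. Three effects are characteristic of this regime. The loss can rise before it falls, which is the *catapult* (Lewkowycz et al., 2020). The layers can approach each other in size, which is *balancing* (Wang et al., 2022). The largest Hessian eigenvalue, or sharpness, can climb to about $2/h$ and stay there, which is the *edge of stability*, or EoS (Cohen et al., 2021).

Wang et al. (2023) related these effects to the growth exponent of the loss, which they call its degree of regularity (dor). Their main theorem concerns $F_a(xy)$, where

$$F_a(s)=\frac{\big(\log(e^{s-1}+1)+\log(e^{1-s}+1)\big)^a}{a\,2^{a-2}\log^{a-1}2},\qquad \mathrm{dor}(F_a)=a. \tag{1}$$

They take $0<a\le1$, $1<x_0y_0<M_1(a)$ and $h=C/(x_0^2+y_0^2)$ with $M_2(a)\le C\le4$, where $2<M_2(a)\lesssim2.6$. They show that the limiting sharpness satisfies $2/h-\tilde O(h)\le S_\infty\le2/h$, and that some iterate has sharpness $S_N\lesssim\frac{6-C}{4}S_\infty$. General losses and the effect of depth are left open. We address both:

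> *Exactly which losses bring GD to the edge of stability, and how close to the edge does it stop?*

- **Which losses.** The answer depends on one number $\sigma(F)\ge1$, and not on the network. The smallest value that $hS_\infty$ approaches is $2/\sigma(F)$. Neither dor nor the first four derivatives at the minimizer determine $\sigma$.
- **How close.** In the nondegenerate case the gap $2/h-S_\infty$ has order $h^{1/(L-1)}$ at depth $L$, with an explicit leading term.

★ **Main contributions.**

- We prove a necessary and sufficient condition for EoS, and identify the worst-case limiting sharpness when it fails (Theorem 4).
- We obtain the limiting sharpness for every depth and width, every $C>2$, and losses that need not be convex or symmetric (Theorem 5). The initial point need not be near a minimizer (see also Theorem 9).
- For the family (1) we locate the transition at $a_*=1+\frac23\log2$. We replace $\tilde O(h)$ by $\frac{4\log2}{a_*-a}h+O(h^3)$, and $\frac{6-C}4$ by $4/C^2$ (Theorem 6).

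Section 2 reviews earlier work and fixes the setting. Section 3 defines secant curvature. Sections 4, 5 and 6 treat EoS, balancing and convergence, and Section 7 discusses limitations. All proofs are in the appendices.

## 2 Background

### 2.1 Related works on large learning rate phenomena

★ *Two-layer models.* Ahn et al. (2023) bounded the gap to $2/h$ for convex, even, Lipschitz losses with target zero. Under further shape conditions on such losses, Song and Yun (2023) found the gap up to $O(h^3)$ for two-layer linear networks. Zhu et al. (2023) gave a local analysis of $(1-x^2y^2)^2$.

The closest result is that of Gan (2026a). In our normalization, it treats $F(xy)$ for any $C^5$ loss with $c:=F'''(1)^2-F''''(1)/3>0$, a condition that goes back to Chen and Bruna (2023). It gives $S_\infty=2/h-h/c+O(h^{5/3})$ when $x_0y_0$ is close to $1$ and $C$ is slightly above $2$. The two-layer coefficient $1/c$ is thus due to Song and Yun and to Gan. What is new here is the global criterion, its necessity, the dependence on depth, and the remainder $O(h^3)$ for nonconvex and asymmetric losses.

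★ *Higher dimensions.* MacDonald et al. (2025), MacDonald and Vidal (2026) and Gan (2026b) analyze GD near a manifold of minimizers as a period-doubling bifurcation coupled to a drift that lowers sharpness. These results are local. Kreisler et al. (2023) showed, for scalar networks, that GD decreases the sharpness of the gradient flow solution. Period-two orbits of GD are also studied by Ma et al. (2022) and Litman (2026).

★ *Ideas we borrow.* We compare GD with a family of scalar maps, as Song and Yun do, and use the slow variable of Kreisler et al. Differentiating the gradient flow projection follows Li et al. (2022) and Arora et al. (2022). Tracking a two-step residual follows Zhu et al. and Song and Yun. Lemma 10(b) is a form of Coppel's (1955) theorem. Appendix B.3 adapts Koenigs' linearization and the inclination lemma. We prove the versions we need.

### 2.2 Notations

We study

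$$f(u)=F(g(u)),\qquad u_{k+1}=u_k-h\nabla f(u_k),\qquad u\in\mathbb R^d.$$

The *network* $g$ is a homogeneous polynomial of degree $L\ge2$ that has a zero at which $\nabla g\ne0$. Examples are $xy$, $x^\top y$, a depth-$L$ linear network with scalar output evaluated at one nonzero input, and $\sum_i a_iw_i^{L-1}$. Put

$$\delta=g(u)-1,\quad \ell(\delta)=F'(1+\delta),\quad q(\delta)=\frac{\ell(\delta)}{\delta},\quad \epsilon=h^{\frac L{2L-2}},$$

$$\lambda=\|\nabla g\|^2,\qquad \Pi=I-\nabla g\nabla g^\top/\lambda .$$

We write $S_k$ for the largest eigenvalue of $\nabla^2f(u_k)$, and $S_\infty$ for its limit. A *gradient line* is an integral curve of $\nabla g$. The set $\mathcal B_h$ consists of the initial points with $g(u_k)=1$ for some finite $k$. It has Lebesgue measure zero (Theorem 8).

### 2.3 Learning rate and initialization

Fix any constant $M\ge2$. Our hypothesis on the initial point is

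$$|g(u_0)-1|\le M,\qquad \|u_0\|\le Mh^{-\frac1{2L-2}},\qquad C:=h\lambda(u_0)\ge2+\frac1M. \tag{H}$$

For $g=xy$ this says that $|x_0y_0-1|\le M$ and $h=C/(x_0^2+y_0^2)$ with $2+1/M\le C\le M^2$.

As in Wang et al. (2023), asymptotics refer to $h\to0$, that is, to large initial weights. The learning rate remains large relative to the nearby minimizers because $C>2$. Constants, including $K,\kappa>0$ and those in $O$, $\Theta$ and $\asymp$, depend only on $F,g,M$ and on any stated tolerance $\eta$. The same is true of the threshold in "for small $h$".

## 3 Secant curvature

**Definition 1 (Admissible loss).** A real analytic $F:\mathbb R\to\mathbb R$ is *admissible* if $q>0$ on $\mathbb R$, $q(0)=1$, and $q(\delta)\to0$ as $\delta\to+\infty$ or as $\delta\to-\infty$.

Thus $1$ is the only critical point of $F$, and $F''(1)=1$. The sharpness at a minimizer $u$ is $\lambda(u)$.

**Definition 2 (Secant curvature).** For admissible $F$, let

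$$Q(s,t)=\frac{2\min\{\ell(s),-\ell(t)\}}{s-t}\quad(t<0<s),\qquad \sigma=\sigma(F)=\sup_{t<0<s}Q(s,t).$$

We call $F$ *strict* if $Q(s,t)<1$ for all $t<0<s$ and $c=F'''(1)^2-\frac13F''''(1)>0$.

When $\ell(s)=-\ell(t)$, the number $Q(s,t)$ is the slope of a secant of $F'$. In general, $Q(s,t)\ge2/\mu$ says that a scalar GD step of size $\mu$ carries $s$ at least as far as $t$, and $t$ at least as far as $s$.

**Proposition 3.** Every admissible loss has $1\le\sigma<\infty$. If $q$ is even, then $\sigma=\sup q$. Moreover:

1. $F_a$ is admissible for $0<a<2$. It has $\sigma=1$ if and only if $a\le a_*=1+\frac23\log2$. For $a<a_*$ it is strict, with $c=\frac{a_*-a}{4\log2}$.
2. For $0<\alpha<2$ and $\beta\ge0$, the loss with $q=(1+\delta^2)^{\alpha/2-1}+\beta\delta^4e^{-\delta^2}$ has $\mathrm{dor}=\alpha$ and $c=2-\alpha$. It is strict for $\beta=0$, and in general $\sigma\ge\beta/e$.
3. The Poisson loss $e^\delta-\delta$ has $\mathrm{dor}=\infty$ and is strict, with $c=2/3$.

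## 4 Edge of stability

**Theorem 4 (EoS and no EoS).** Let $F$ be admissible and $\eta>0$. For small $h$ the following hold.

**(a)** If $u_0\notin\mathcal B_h$ satisfies (H), then GD converges to a global minimizer and

$$\frac2\sigma-\eta\le hS_\infty\le2 .$$

**(b)** Suppose $\sigma>1$. There is $s>0$, depending only on $F$ and $\eta$, with the following property. For every minimizer $u_*$ satisfying (H), the gradient line through $u_*$ contains a point $\tilde u$ with $1<g(\tilde u)\le1+s$ such that

$$hS_\infty<\frac2\sigma+\eta\qquad\text{for all }u_0\text{ in a neighborhood of }\tilde u .$$

Points near $\tilde u$ satisfy (H) with a larger $M$, and their value of $C$ is within $O(\epsilon)$ of that of $u_*$. For large $M$, minimizers $u_*$ exist with $C$ within $O(\epsilon)$ of any prescribed number above $2$ (Appendix A). So the lower bound in (a) is optimal at every $C>2$.

Say that $F$ *has the EoS property* if, for every $M$, $hS_\infty\to2$ as $h\to0$, uniformly over (H) outside a null set. Theorem 4 shows that on every network,

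$$F\text{ has the EoS property}\iff\sigma(F)=1 .$$

★ **Intuition.** The residual $\delta$ moves quickly, approximately by scalar GD on $F$ with an effective step $\mu$. Homogeneity forces $\mu$ to decrease by an amount of order $\epsilon^2\delta^2$ per iteration. It therefore keeps falling while the residual oscillates, whether the oscillation is periodic or chaotic. Oscillation can persist down to $\mu=2/\sigma$ and no further.

**Theorem 5 (Limiting sharpness and sharpening).** Let $F$ be strict, let $h$ be small, and let $u_0\notin\mathcal B_h$ satisfy (H).

- *Limiting sharpness.* We have
$$\frac2h-S_\infty=\frac{h^2\,\|\Pi\nabla\lambda(u_\infty)\|^2}{8c}\,\big(1+O(\epsilon)\big)=\Theta\big(h^{\frac1{L-1}}\big).$$
For $g=x^\top y$ of any width,
$$S_\infty=\frac2h-\frac hc+O(h^3).$$
- *Passage through a flat region.* Some iterate satisfies $S_N\le(1-\kappa)S_\infty$.

**Theorem 6 (The family $F_a$).** For $0<a<2$, the loss $F_a$ has the EoS property if and only if $a\le a_*\approx1.462$. Let $h$ be small and let $u_0\notin\mathcal B_h$ satisfy (H).

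- If $a<a_*$ and $g=x^\top y$, then $S_\infty=\dfrac2h-\dfrac{4\log2}{a_*-a}\,h+O(h^3)$.
- If $a\le1$, then on every network some iterate satisfies $S_N\le\big(4/C^2+O(\epsilon)\big)S_\infty$. If sharpness is measured by the spectral norm instead, this holds with $\max\{4/C^2,2/5\}$ in place of $4/C^2$.

Both constants are smaller than $(6-C)/4$ throughout $2<C\le4$.

★ **Example implications.**

- *Good regularity is not sufficient.* By Proposition 3(2), every dor in $(0,2)$ is shared by losses with the EoS property and by losses for which $hS_\infty$ can be as small as we please. These losses have the same $c>0$, so Gan's local condition does not decide the global question either. Wang et al. (2023) conjectured that behavior at the minimizer and at infinity would be insufficient.
- *Good regularity is not necessary.* The Poisson loss grows exponentially, yet $S_\infty=2/h-\frac32h+O(h^3)$ on $x^\top y$.
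- *Depth widens the gap.* Its order is $h$ for two layers, $h^{1/2}$ for three, and $h^{1/3}$ for four.

## 5 Balancing

Balancing and catapult need no condition on $\sigma$.

**Theorem 7 (Balancing and catapult).** Let $F$ be admissible, let $h$ be small, and let $u_0\notin\mathcal B_h$ satisfy (H). Then

$$\|u_\infty\|^2\le(1-\kappa)\|u_0\|^2,\qquad \sup_kf(u_k)\ge\min f+\kappa,$$

however small the initial excess loss is. For $g=x^\top y$,

$$\frac{\|x_\infty-y_\infty\|^2}{\|x_0-y_0\|^2}=\frac{hS_\infty}{C}+O(h).$$

For strict losses this ratio is $2/C+O(h)$. Hence the factor $2/C$ in the balancing bound of Wang et al. (2023) is exact.

## 6 Convergence

**Theorem 8.** Let $F$ be admissible and $h$ small. GD converges to a global minimizer from every $u_0$ satisfying (H). The set $\mathcal B_h$ is null. The exceptional points in (H) also form a null set if one fixes $C$ and sets $h=C/\lambda(u_0)$.

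The bound on the initial output in (H) can be removed when the loss is subquadratic on both sides. Let $\mathcal U$ be the open cone of points whose gradient line meets $\{g=0\}$ at a point where $\nabla g\neq0$. Denote that point by $\pi_0(v)$.

**Theorem 9 (Large initial outputs).** Let $F$ be admissible with $q\to0$ at both $\pm\infty$. Let $\mathcal C\subset\mathcal U$ be compact, with $\lambda\circ\pi_0>2$ on $\mathcal C$. There is $M$ such that, for small $h$ and every $u_0=h^{-1/(2L-2)}v_0$ with $v_0\in\mathcal C$, some iterate satisfies (H) with $C=\lambda(\pi_0(v_0))+o(1)$.

Theorems 4(a), 5 and 6 then apply from that iterate on.

For $g=x^\top y$, gradient lines multiply $x+y$ and $x-y$ by reciprocal factors. Hence $\mathcal U=\{x\ne\pm y\}$ and $\lambda\circ\pi_0=\|x+y\|\,\|x-y\|$. In the scalar case the condition reads $h|x_0^2-y_0^2|>2$, and $x_0y_0$ may have either sign and be of order $1/h$.

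## 7 Discussions

★ **Scope.** We treat one data point and a polynomial network. The threshold on $h$ is not explicit, whereas Wang et al. (2023) state an approximate numerical threshold for their family. We assume analyticity, where Gan's local theorem needs only $C^5$. Losses that grow at least quadratically on both sides, including the square loss, are not admissible.

★ **The size of the failure set.** Theorem 4(b) gives a nonempty open set of initial points, which is what the criterion requires. We do not bound its measure from below. The distribution of $hS_\infty$ when $\sigma>1$ remains open.

★ **Techniques.** Euler's identity confines the trajectory and keeps the sharpness drift from stalling, so no assumption along the trajectory is needed. The proof of necessity is topological, and does not require GD to follow a stable periodic orbit.

## Appendix A. Preparation for proofs

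Set $v=h^{1/(2L-2)}u$. By homogeneity, $g(v)=\epsilon(1+\delta)$ and $\lambda(v)=h\lambda(u)$, and

$$v_{k+1}=v_k-\epsilon\ell(\delta_k)\nabla g(v_k),\qquad h\nabla^2f(u)=\ell'(\delta)\nabla g(v)\nabla g(v)^\top+\epsilon\ell(\delta)\nabla^2g(v).\tag{2}$$

Define

$$\mathcal K=\{p:\|p\|\le M+1,\ \lambda(p)\ge1/(2\sigma)\},\qquad\bar\mu=3+\max_{\mathcal K}\lambda,\qquad\psi_\mu(\delta)=\delta-\mu\ell(\delta).$$

**Lemma 10 (Scalar maps).**
(a) There is a compact interval $J\supset[-M,M]$ with $\psi_\mu(J)\subset J$ for all $0<\mu\le\bar\mu$.
(b) If $0<\mu\le\bar\mu$ and $Q(s,t)<2/\mu$ for all $t<0<s$, then for every $r>0$ there is $n$ with $\psi_\mu^n(J)\subset(-r,r)$.

*Proof.* (a) Suppose $q\to0$ at $-\infty$; the other case is symmetric. Then $\beta=\max\{M,\sup_{\delta\le0}\psi_{\bar\mu}(\delta)\}$ is finite. Put $\alpha=\min\{-M,\min_{[0,\beta]}\psi_{\bar\mu}\}$. On $[\alpha,0]$ we have $\delta\le\psi_\mu\le\psi_{\bar\mu}\le\beta$. On $[0,\beta]$ we have $\delta\ge\psi_\mu\ge\psi_{\bar\mu}\ge\alpha$. Take $J=[\alpha,\beta]$.

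(b) The nested compact intervals $\psi_\mu^n(J)$ shrink to an interval $[\alpha',\beta']\ni0$ that $\psi_\mu$ maps onto itself. Suppose it is not $\{0\}$. The map moves positive points left and negative points right. So a nonzero endpoint can only be the image of a point of the opposite sign. Hence both endpoints are nonzero, and there are $\alpha'\le t<0<s\le\beta'$ with $\psi_\mu(t)=\beta'\ge s$ and $\psi_\mu(s)=\alpha'\le t$. This gives $Q(s,t)\ge2/\mu$, a contradiction. ∎

Let $\Phi^\tau$ be the flow of $\nabla g/\lambda$, so that $g(\Phi^\tau v)=g(v)+\tau$. A *state* is a pair $(p,\delta)\in\mathcal K\times J$ with $g(p)=\epsilon$. It represents the point $v=\Phi^{\epsilon\delta}(p)$, so $p$ is the rescaled minimizer on the gradient line through $v$. Put

$$\mu=\lambda(p),\qquad\nu=\mu-2,\qquad\gamma(p)=\tfrac14\|\Pi\nabla\lambda(p)\|^2 .$$

Under (H), the initial point is a state with $p_0=v_0+O(\epsilon)$ and $\mu_0=C+O(\epsilon)$. To obtain a minimizer with a prescribed $C$ up to $O(\epsilon)$, scale a zero of $g$ with $\nabla g\ne0$ so that $\lambda=C$, and apply $\Phi^\epsilon$. By (2), the sharpness $S$ at a state satisfies

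$$hS=\mu\max\{\ell'(\delta),0\}+O(\epsilon),\qquad\text{and } hS=\mu\text{ if }\delta=0.\tag{3}$$

We write $T(p,\delta)=(p^+,\delta^+)$ for one GD step.

**Lemma 11 (One step).** There are functions $\Lambda,G$, analytic near $\mathcal K\times\{(0,0)\}$ and independent of $\epsilon$, with $\Lambda(p,0,0)=\lambda(p)$ and $G(p,0,0)=\frac14\Pi\nabla\lambda(p)$, such that

$$\delta^+=\delta-\ell(\delta)\,\Lambda(p,\epsilon\delta,\epsilon\ell(\delta)),\qquad p^+=p-\epsilon^2\ell(\delta)^2\,G(p,\epsilon\delta,\epsilon\ell(\delta)).\tag{4}$$

For small $\epsilon$, every state satisfies $\gamma(p)\asymp1$, $\delta^+\in J$, and

$$\mu-\mu^+\ \asymp\ \|p\|^2-\|p^+\|^2\ \asymp\ \|p-p^+\|\ \asymp\ \epsilon^2\delta^2.\tag{5}$$

In particular, $(p^+,\delta^+)$ is a state whenever $\mu^+\ge1/(2\sigma)$.

*Proof.* Let $v=\Phi^\tau(p)$ and $v_\theta=v-\theta\nabla g(v)$. Define $\Lambda$ by $g(v_\theta)=g(v)-\theta\Lambda(p,\tau,\theta)$.

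The map $\pi(z)=\Phi^{g(p)-g(z)}(z)$ is constant on gradient lines. So $\pi(v)=p$ and $D\pi\,\nabla g\equiv0$, and we can write $\pi(v_\theta)=p-\theta^2G(p,\tau,\theta)$ with $G$ analytic. Differentiating $D\pi\,\nabla g\equiv0$ in the direction $\nabla g$ gives

$$D^2\pi[\nabla g,\nabla g]=-D\pi\,\nabla^2g\,\nabla g=-\tfrac12D\pi\,\nabla\lambda .$$

Since $D\pi(p)=\Pi$, this yields the value of $G(p,0,0)$. Taking $\tau=\epsilon\delta$ and $\theta=\epsilon\ell(\delta)$ proves (4).

Euler's identity gives $\langle p,\nabla g\rangle=L\epsilon$ and $\langle p,\nabla\lambda\rangle=(2L-2)\mu$. Therefore $\langle p,\Pi\nabla\lambda\rangle=(2L-2)\mu+O(\epsilon)$, and $\gamma\asymp1$. From (4),

$$\mu^+=\mu-\epsilon^2\ell^2\big(\gamma+O(\epsilon)\big),\qquad\|p^+\|^2=\|p\|^2-\epsilon^2\ell^2\big((L-1)\mu+O(\epsilon)\big).$$

As $\ell^2\asymp\delta^2$ on $J$, (5) follows. Finally $0<\Lambda\le\bar\mu$, so $\delta^+\in J$ by Lemma 10(a). ∎

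In the next lemma we regard (4) as an analytic map of the independent variables $(p,\delta,\epsilon)$.

**Lemma 12 (Two steps).** There are $r_0>0$ and functions $D>0$, $H$, $A$, $B$ of $(p,\delta,\epsilon)$, analytic near $\mathcal K\times[-r_0,r_0]\times\{0\}$, such that $E=\nu-H\delta^2$ satisfies

$$\delta^{++}=(1+DE)\,\delta,\qquad E^{++}=(1-A\delta^2)E-\epsilon^2\delta^2B.\tag{6}$$

At $\delta=0$ we have $A=\mu(2+\mu\nu)H$ and $B=(2+\mu\nu)\gamma$. Both $H-c$ and $A-4c$ are $O(|\delta|+|\nu|+\epsilon)$. If $g=x^\top y$ and $g(p)=\epsilon$, then $H(p,0,\epsilon)=c+O(|\nu|+\epsilon^2)$ and $\gamma=\mu+O(\epsilon^2)$.

*Proof.* Expand $\delta^+=(1-\mu)\delta+a_2\delta^2+a_3\delta^3+O(\delta^4)$. At $\epsilon=0$ the coefficients are $a_2=-\mu F'''(1)/2$ and $a_3=-\mu F''''(1)/6$. Also $p^+=p+O(\epsilon^2\delta^2)$ and $\mu^+=\mu-\epsilon^2\gamma\delta^2+O(\delta^3)$. Composing two steps gives

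$$\delta^{++}=\delta\,(1+\nu D+\delta^2R),\qquad D=\mu+a_2(\mu-1)\delta,$$

where $R$ is analytic and

$$R|_{\delta=0}=(1-\mu)\big[(1+(1-\mu)^2)a_3+2a_2^2+\epsilon^2\gamma\big].\tag{7}$$

Choose $r_0$ so that $D>0$, and put $H=-R/D$. This gives the first identity in (6). When $\mu=2$ and $\delta=\epsilon=0$, we get $H=a_3+a_2^2=c$. The estimate for $H$ follows from (7).

For the second identity, write

$$E^{++}-E=(\mu^{++}-\mu)-\delta^2DE(2+DE)H^{++}-\delta^2(H^{++}-H).$$

By (4), $p^{++}-p$ is $\epsilon^2\delta^2$ times an analytic function. Hence $\mu^{++}-\mu=-\epsilon^2\delta^2B_1$, where $B_1$ is analytic and equals $(1+(1-\mu)^2)\gamma=(2+\mu\nu)\gamma$ at $\delta=0$. Since $\delta^{++}-\delta=\delta DE$, the fundamental theorem of calculus gives $H^{++}-H=\delta EH_1+\epsilon^2\delta^2H_2$ with $H_1,H_2$ analytic. Take

$$A=D(2+DE)H^{++}+\delta H_1,\qquad B=B_1+\delta^2H_2 .$$

These have the stated properties.

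If $g=x^\top y$, then $\gamma=\|\Pi p\|^2=\mu-4\epsilon^2/\mu$. Moreover $\lambda^2-4g^2$ is constant on gradient lines, so

$$\Lambda=\sqrt{\mu^2+4\epsilon^2(2\delta+\delta^2)}-\epsilon^2(1+\delta)\ell(\delta).$$

Thus $a_2$ and $a_3$ are within $O(\epsilon^2)$ of the values displayed above, and (7) gives the last claim. ∎

## Appendix B. Proofs of results for general losses

### B.1 Proof of convergence

**Lemma 13.** Let $0<\eta<1/\sigma$ and let $\epsilon$ be small. The orbit of any state with $\mu_0\ge2/\sigma$ consists of states and converges to some $(p_\infty,0)$ with $\mu_\infty\ge2/\sigma-\eta$. If no $\delta_k$ vanishes, then $\mu_\infty\le2$.

*Proof.* Let $m=2/\sigma-\eta/2\in(0,2)$. Choose $r>0$ and $\theta<1$ such that, for small $\epsilon$, we have $|\delta^+|\le\theta|\delta|$ whenever $|\delta|\le r$ and $|\mu-m|\le r$. Since $Q\le\sigma<2/m$, Lemma 10(b) gives $n$ with $\psi_m^n(J)\subset(-r,r)$.

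Suppose that $\mu_k\le m$ for a first index $k$. By (5), $\mu_j=m+O(\epsilon^2)$ for $k\le j\le k+n$. By (4), $\delta_{k+n}=\psi_m^n(\delta_k)+O(\epsilon)\in(-r,r)$. Induction with (5) now gives $|\delta_{k+n+j}|\le\theta^jr$ and $\mu_{k+n+j}\ge m-O(\epsilon^2)$ for all $j$.

So in every case $\mu_k\ge2/\sigma-\eta$ for all $k$, and the orbit consists of states. By (5), $\sum\delta_k^2<\infty$ and $p_k$ converges.

If $\mu_\infty>2$, then $|\delta_{k+1}|\ge|\delta_k|$ for all large $k$. Since $\delta_k\to0$, some $\delta_k$ vanishes. ∎

*Proof of Theorems 4(a) and 8.* Convergence and the bounds follow from Lemma 13 and (3).

For fixed $h$ and $k$, the function $u_0\mapsto g(u_k)-1$ is analytic on $\mathbb R^d$ and equals $-1$ at the origin. Its zero set is therefore null, and so is $\mathcal B_h$.

If instead $h=C/\lambda(u_0)$, this function is analytic on $\{\nabla g\ne0\}$. Its gradient at a minimizer is $(1-C)^k\nabla g\ne0$. Each point satisfying (H) is joined to a minimizer by a gradient line, so the function is not identically zero on that point's connected component. ∎

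*Proof of Theorem 9.* Let $\mathcal C'\subset\mathcal U$ be a compact neighborhood of the union of the gradient arcs from $v$ to $\pi_0(v)$, for $v\in\mathcal C$. On it, $0<\lambda_1\le\lambda\le\lambda_2$. Choose $M'$ such that $q\le1/(4\lambda_2)$ for $|\delta|\ge M'$.

While $v_k\in\mathcal C'$ we have $\delta_k=O(1/\epsilon)$. Since $q\to0$ at both ends, $\theta_k:=\epsilon\ell(\delta_k)=o(1)$ uniformly. If also $|\delta_k|\ge M'$, then $\delta_{k+1}=\delta_k-(\lambda(v_k)+o(1))\ell(\delta_k)$ has the sign of $\delta_k$, and

$$\epsilon|\delta_{k+1}|\le\epsilon|\delta_k|-\tfrac12\lambda_1|\theta_k| .$$

Thus $\sum|\theta_k|=O(1)$ during this phase. As $D\pi_0\nabla g=0$, the total displacement of $\pi_0(v_k)$ is $O(\sum\theta_k^2)=o(1)$. Also $g(v_{k+1})$ lies between $\epsilon$ and $g(v_0)$. So $v_{k+1}$ is within $o(1)$ of the original arc and stays in $\mathcal C'$.

The phase ends in finite time, because $|\ell|$ is bounded below on $M'\le|\delta|\le|\delta_0|$. At its end $|\delta_k|<M'$ and $v_k=\pi_0(v_0)+o(1)$. This gives (H) for a suitable $M$. ∎

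### B.2 Proofs of EoS

*Proof of Theorem 5, limiting sharpness.*

**Step 1: reaching the bifurcation.** By Lemma 12, choose $r\le r_0$ with $8cr^2\le1$ such that, for $|\delta|,|\nu|\le r$ and small $\epsilon$,

$$H\ge c/2,\qquad2c\le A\le8c,\qquad-2\le\delta^+/\delta\le-\tfrac12 .$$

Since $F$ is strict, Lemma 10(b) gives $n$ with $\psi_2^n(J)\subset(-r,r)$. We have $\delta_{k+n}=\psi_2^n(\delta_k)+O(|\nu_k|+\epsilon)$. Hence there is $0<\eta<\min\{r,1/(2M)\}$, independent of $\epsilon$, such that $|\nu_k|\le\eta$ implies $|\delta_{k+n}|\le r$.

The sequence $\nu_k$ decreases from $\nu_0>\eta$. By Lemma 13 with $\sigma=1$, its limit lies in $[-\eta,0]$. Let $k_0-n$ be the first index with $\nu_k\le\eta$. Then

$$\nu_{k_0}=\eta+O(\epsilon^2),\qquad|\delta_k|,|\nu_k|\le r\quad\text{for all }k\ge k_0.$$

From $k_0$ on, the signs of $\delta_k$ alternate.

**Step 2: a first bound.** Fix $k_1\in\{k_0,k_0+1\}$. All indices below have the parity of $k_1$. Put $Z_k=\delta_k^2+\delta_{k+2}^2+\cdots$. By (5) and $|\delta_{k+1}|\le2|\delta_k|$,

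$$\nu_k-\nu_\infty\asymp\epsilon^2Z_k,\qquad\|p_k-p_\infty\|=O(\epsilon^2Z_k).\tag{8}$$

In particular $Z_{k_1}\ge\kappa\epsilon^{-2}$. By (6), $|E_{k+2}|\le(1-2c\delta_k^2)|E_k|+K\epsilon^2\delta_k^2$, and so

$$|E_k|\le e^{-2c(Z_{k_1}-Z_k)}|E_{k_1}|+\frac{K\epsilon^2}{2c}.$$

Let $k_2$ be the first index with $Z_k\le Z_{k_1}/2$. Then $Z_{k_2}\ge Z_{k_1}/2-r^2$, and $E_k=O(\epsilon^2)$ for $k\ge k_2$. Since $E_k\to\nu_\infty$, we get $\nu_\infty=O(\epsilon^2)$. With (8), this gives

$$\delta_k^2=(\nu_k-E_k)/H_k=O\big(\epsilon^2(1+Z_k)\big)\qquad(k\ge k_2).\tag{9}$$

**Step 3: the limit.** For $k\ge k_2$ set $w_k=A_k\delta_k^2\prod_{j>k}(1-A_j\delta_j^2)\ge0$. The product $\prod_{j\ge k_2}(1-A_j\delta_j^2)$ is at most $e^{-2cZ_{k_2}}=O(\epsilon^4)$. Solving the recursion (6) therefore gives

$$\nu_\infty=-\epsilon^2\sum_{k\ge k_2}w_k\frac{B_k}{A_k}+O(\epsilon^4),\qquad\sum_{k\ge k_2}w_k=1+O(\epsilon^4).$$

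Furthermore $w_k(1+Z_k)\le K(Z_k-Z_{k+2})e^{-cZ_k}$. Comparison with $\int_0^\infty e^{-cZ}\,dZ$ shows that $\sum w_k(1+Z_k)=O(1)$.

Let $b_0$ and $b_1$ be the value and the $\delta$-derivative of $B/A$ at $(p_\infty,0,\epsilon)$. By (8) and (9), $B_k/A_k=b_0+b_1\delta_k+O(\epsilon^2(1+Z_k))$. Hence

$$\nu_\infty+\epsilon^2b_0=-\epsilon^2b_1\sum_{k\ge k_2}w_k\delta_k+O(\epsilon^4).$$

This holds for both parities. The left side and $b_1$ do not depend on the parity, while the two sums have opposite signs. So the left side is $O(\epsilon^4)$, and Lemma 12 gives

$$2-hS_\infty=\frac{\epsilon^2\gamma(p_\infty)}{\mu_\infty H(p_\infty,0,\epsilon)}+O(\epsilon^4).\tag{10}$$

The denominator is $2c+O(\epsilon)$. Also $\gamma\asymp1$ and $\epsilon^2/h=h^{1/(L-1)}$. By homogeneity, $\epsilon^2\gamma(p_\infty)=\frac14h^3\|\Pi\nabla\lambda(u_\infty)\|^2$. This proves the general formula.

For $g=x^\top y$ we have $\epsilon=h$, and the last part of Lemma 12 turns the right side of (10) into $h^2/c+O(h^4)$. ∎

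**Lemma 14.** Let $F$ be admissible and let $u_0\notin\mathcal B_h$ satisfy (H). For every $k$ there is $N\ge k$ with $\mu_N=\mu_k+O(\epsilon)$ and $\mu_Nq(\delta_N)\le2+O(\epsilon)$.

*Proof.* Let $N\ge k$ be the first index with $|\delta_{N+1}|\le(1+\epsilon)|\delta_N|$. It exists because $\delta_j\to0$. Before $N$, $|\delta_j|$ grows by a factor above $1+\epsilon$ at each step while $\delta_j\in J$. Hence $\sum_{k\le j<N}\delta_j^2=O(1/\epsilon)$, and (5) gives the first claim. The second follows from $|1-\Lambda q(\delta_N)|\le1+\epsilon$ and $\Lambda=\mu_N+O(\epsilon)$. ∎

*Proof of Theorem 5, flat region.* The analytic function $q-1$ has a zero of some finite order $j\ge1$ at $0$. Since $\ell'=q+\delta q'$, the ratio $(1-\ell')/(1-q)$ tends to $j+1\ge2$ there. Take $r$ in Step 1 so small that this ratio is at least $3/2$ for $0<|\delta|\le r$.

Apply Lemma 14 with $k=k_0$. Then $\mu_N=2+\eta+O(\epsilon)$ and $q(\delta_N)<1$. Therefore

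$$\mu_N\ell'(\delta_N)\le\tfrac32\mu_Nq(\delta_N)-\tfrac12\mu_N\le2-\eta/2+O(\epsilon).$$

The claim follows from (3) and (10). ∎

### B.3 Proof of non-EoS

*Proof of Theorem 4(b).* We may assume $m:=2/\sigma+\eta<2$. Choose $t<0<s$ with $Q(s,t)>2/m$, and enlarge $M$ so that $M>\max\{s,|t|\}$. Fix a small $\epsilon$. Let $X$ be the compact set of states with $\mu\ge m$; Lemma 13 applies to all of them. Define the following subsets of $X$:

- $\mathcal F$ is the closed set of *far* states, those with $\delta\notin(t,s)$.
- $Y$ is the set of states with $\|p\|\le M$ whose whole orbit stays in $X$. It is closed and forward invariant.
- $V$ is the closure of the set of states whose orbit meets $\mathcal F$.
- $V_\infty$ is the set of states whose whole orbit lies in $V$.

We use two facts.

**(Crossing)** *If a connected set $\Gamma\subset Y$ meets both $\mathcal F$ and its complement, then $T\Gamma$ meets $\mathcal F$.* Indeed, $\Gamma$ contains a state with $\delta=s$ or $\delta=t$. Since $Q(s,t)>2/m$ and $\Lambda\ge m-O(\epsilon)$, its image has $\delta^+<t$ or $\delta^+>s$, respectively.

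**(Compactness)** *If $\Gamma\subset Y$ is compact and $T^n\Gamma$ meets $\mathcal F$ for infinitely many $n$, then $\Gamma$ meets $V_\infty$.* To see this, take a limit point of states $\xi_j\in\Gamma$ with $T^{n_j}\xi_j\in\mathcal F$ and $n_j\to\infty$.

Let $(p_*,0)$ represent $u_*$, and put $\Gamma_0=\{(p_*,\delta):0\le\delta\le s\}$. It suffices to show that $\Gamma_0\not\subset Y$. In that case some point of $\Gamma_0$ has $\mu_k<m$ for some $k$. This is an open condition, and it implies $hS_\infty<m$. Suppose, for a contradiction, that $\Gamma_0\subset Y$.

**Step 1: fixed points with $\mu\le2$ are not in $V$.** Let $|H|\le K$, and take $\beta>0$ much smaller than $\epsilon^2$. Start from a state of $X$ with $\nu_0\le\beta$ and $\delta_0^2\le\beta/2$. Consider even $k$, for as long as $\delta_k^2\le\beta$.

We have $E_k\le(1+K)\beta$ and $1+D_kE_k=(1-\mu_k)^2+O(\sqrt\beta)\ge-1$. By (5) and (6),

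$$\delta_{k+2}^2-\delta_k^2\le K'\beta\delta_k^2\le K''\beta\epsilon^{-2}(\mu_k-\mu_{k+2}).$$

Once $\nu_k\le-K\beta$, we have $E_k\le0$ and the left side is nonpositive. Until then, $\mu$ falls by only $O(\beta)$. The total increase of $\delta_k^2$ is thus $O(\beta^2\epsilon^{-2})<\beta/2$. By induction $\delta_k=O(\sqrt\beta)$ for all $k$, and the orbit avoids $\mathcal F$.

**Step 2: linearization at a fixed point $\omega=(p_\omega,0)\in Y$ with $\mu>2$.** Take an analytic chart of $\{g=\epsilon\}$ at $p_\omega$ and complexify it. By (4), $T$ has a local inverse of the form

$$(p,\delta)\mapsto\Big(p+O(\delta^2),\ \frac{\delta}{1-\lambda(p)}+O(\delta^2)\Big).$$

Near $\omega$, the backward iterates therefore satisfy $|\delta_{-n}|\le\theta^n|\delta|$ for some $\theta<1$. They also satisfy $p_{-n}=P+O(\theta^{2n}|\delta|^2)$ for a limit $P$, and

$$(1-\lambda(P))\,\delta_{-n-1}=\delta_{-n}\big(1+O(\theta^n|\delta|)\big).$$

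So $P$ and $w=\lim_n(1-\lambda(P))^n\delta_{-n}$ are uniform limits of analytic functions, with $P=p+O(\delta^2)$ and $w=\delta+O(\delta^2)$. They form analytic coordinates in which

$$T(P,w)=\big(P,(1-\lambda(P))w\big).$$

Fix a small coordinate box, with $P$ near $p_\omega$ and $|w|<w_0$, that lies in $X\setminus\mathcal F$ and on which this formula holds. Let $W(\omega)=\{P=p_\omega,\ |w|<w_0\}$. Backward orbits in $W(\omega)$ converge to $\omega$, so $\mu\le\mu(\omega)$ on $W(\omega)$.

Call such a fixed point *marked* if $\omega\in V$ and $W(\omega)\subset Y$.

**Step 3: producing marked points.** Let $\Gamma$ be an analytically parametrized arc in $Y$ on which no $\delta\circ T^n$ vanishes identically. We claim that every $\xi=\Gamma(\tau)\in V_\infty$ lands on a marked point after finitely many steps.

The limit $\omega$ of its orbit lies in $V\cap Y$. By Step 1, $\mu(\omega)>2$. By Lemma 13, $T^n\xi=\omega$ for some $n$. By analyticity, $\tau$ is an isolated zero of $w\circ T^n\circ\Gamma$.

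Fix $0<|w_*|<w_0$ and take $\tau_1\ne\tau$ close to $\tau$. Consider the continuous function $(1-\lambda(P))^jw/w_*$ along $T^n\Gamma$. It vanishes at $\tau$, and it exceeds $1$ at $\tau_1$ for a large $j$ of suitable parity. So it equals $1$ in between. The corresponding point of $T^{n+j}\Gamma\subset Y$ has coordinates $(P,w_*)$, and $P\to p_\omega$ as $\tau_1\to\tau$. Since $Y$ is closed, $W(\omega)\subset Y$. This proves the claim.

**Step 4: a marked point exists.** The arc $\Gamma_0$ meets $\mathcal F$, and every $T^n\Gamma_0$ contains $(p_*,0)\notin\mathcal F$. By Crossing, every $T^n\Gamma_0$ meets $\mathcal F$. By Compactness, $\Gamma_0$ meets $V_\infty$. Along $\Gamma_0$, the derivative of $\delta\circ T^n$ at $\delta=0$ is $(1-\lambda(p_*))^n\ne0$. So Step 3 applies.

**Step 5: each marked point yields a lower one.** Let $\omega$ be marked. We first find a point of $V_\infty$ in $W(\omega)\setminus\{\omega\}$.

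Fix $0<w_1<w_0/\bar\mu^3$. There are states arbitrarily near $\omega$ whose orbits meet $\mathcal F$. Before leaving the box, these orbits pass through $w_1\le|w|\le\bar\mu w_1$. A limit of such passage points gives $\xi\in V\cap W(\omega)$ with $\xi\ne\omega$ and $T^2\xi\in W(\omega)$. There are two cases.

- Suppose the orbit of $\xi$ avoids the closed set $\mathcal F$. Then the hitting times of the approximating orbits tend to infinity, so $\xi\in V_\infty$.
- Suppose the orbit of $\xi$ meets $\mathcal F$. Let $\Gamma\subset W(\omega)\setminus\{\omega\}$ be the arc from $\xi$ to $T^2\xi$, and put $\Omega_n=\bigcup_{j\ge0}T^{n+2j}\Gamma\subset Y$. Consecutive arcs in this union share a point, so $\Omega_n$ is connected. It contains states outside $\mathcal F$, since $\delta\to0$ along orbits. Also $T\Omega_n=\Omega_{n+1}$. Some $\Omega_n$ meets $\mathcal F$, so by Crossing all later ones do. By Compactness, $\Gamma$ meets $V_\infty$.

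By the linearization, no $\delta\circ T^n$ vanishes identically on $W(\omega)$. Step 3 shows that the point just found lands on a marked point $\omega'$.

At the landing step, $\delta\ne0$ and $\delta^+=0$, so $\Lambda q(\delta)=1$. There $\mu>2$, hence $q(\delta)<2/3$, which bounds $|\delta|$ below by a constant depending only on $F$. By (5),

$$\mu(\omega')\le\mu(\omega)-\kappa\epsilon^2 .$$

Repeating Step 5 eventually gives a marked point with $\mu\le2$. This contradicts the definition of a marked point. ∎

### B.4 Proof of balancing

*Proof of Theorem 7.* Summing (5) gives $\|p_0\|^2-\|p_\infty\|^2\asymp\mu_0-\mu_\infty\ge1/(2M)$. Since $p_0=v_0+O(\epsilon)$ and $\|v_0\|\le M$, the norm bound follows.

Lemma 14 with $k=0$ gives $q(\delta_N)\le2/C+O(\epsilon)$, which is bounded away from $q(0)=1$. So $|\delta_N|$ and $f(u_N)-\min f$ are bounded below.

For $g=x^\top y$, we have $\|x_\infty-y_\infty\|^2=S_\infty-2$ and $\|x_0-y_0\|^2=C/h+O(1)$. ∎

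## Appendix C. Proofs of results for the example losses

*Proof of Proposition 3.* Since $Q(s,-s)\to1$ as $s\to0$, we have $\sigma\ge1$. Also $Q(s,t)\le2\min\{q(s),q(t)\}$, and $q$ is bounded on one half-line, so $\sigma<\infty$. Bounding the minimum in $Q$ by the average gives

$$Q(s,t)\le\max\{q(s),q(t)\}.\tag{11}$$

For even $q$ we have $Q(s,-s)=q(s)$, so $\sigma=\sup q$. In that case $c=-q''(0)$.

(1) Put $\tau=\delta/2$, $z=2\log\cosh\tau$, $\varphi_0=2\log2$, $\varphi=\varphi_0+z$ and $\rho=\varphi/\varphi_0\ge1$. Then $a_*=1+\varphi_0/3$, and

$$q=\rho^{a-1}\frac{\tanh\tau}\tau=1+\frac{a-a_*}{4\varphi_0}\delta^2+O(\delta^4).$$

This gives admissibility for $a<2$, the value of $c$, and $\sigma>1$ for $a>a_*$.

For $a\le a_*$, Bernoulli's inequality gives $\rho^{a-1}\le\rho^{\varphi_0/3}\le1+z/3$. By (11), it remains to show that $\tau\coth\tau-1-z/3>0$ for $\tau>0$. This function vanishes at $0$. Its derivative is $\chi(\tau)/\sinh^2\tau$, where

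$$\chi=\sinh\tau\cosh\tau-\tau-\frac{2\sinh^3\tau}{3\cosh\tau},\qquad\chi(0)=0,\qquad\chi'=\frac{2\sinh^4\tau}{3\cosh^2\tau}>0 .$$

(2) The term containing $\beta$ changes $F$ by a bounded function and does not affect $q''(0)=\alpha-2$. For $\beta=0$ we have $q<1$ away from $0$, so (11) gives strictness. In general $\sigma\ge q(1)\ge\beta/e$.

(3) Here $\ell=e^\delta-1$ and $c=1-\frac13$. Let $b=\min\{\ell(s),-\ell(t)\}\in(0,1)$. Then $s-t\ge\log\frac{1+b}{1-b}>2b$, so $Q(s,t)<1$. ∎

*Proof of Theorem 6.* The threshold and the formula for $S_\infty$ follow from Proposition 3 and Theorems 4 and 5.

Let $a\le1$. Lemma 14 with $k=0$ gives $\mu_N=C+O(\epsilon)$ and $q(\delta_N)\le2/C+O(\epsilon)$. By (3) and Lemma 15 below, $hS_N\le8/C^2+O(\epsilon)$. Divide by $hS_\infty=2+O(\epsilon^2)$.

For the spectral norm, (2) gives $h\|\nabla^2f\|=\mu|\ell'|+O(\epsilon)$. Put $m=\min\{C,\sqrt{10}\}$. Since $\mu_k$ decreases in steps of size $O(\epsilon^2)$, some index has $\mu_k=m+O(\epsilon)$. Lemmas 14 and 15, applied from that index, give

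$$h\|\nabla^2f(u_N)\|\le\max\{8/m^2,\ m/4\}+O(\epsilon)=8/m^2+O(\epsilon),$$

because $m^3<32$. ∎

**Lemma 15 (Supplementary).** For $F_a$ with $0<a\le1$, we have $-\frac14\le\ell'\le q^3$.

*Proof.* Keep the notation of part (1) above and put $b=1-a\in[0,1)$. By symmetry take $\tau\ge0$. Differentiation gives

$$\ell'=\rho^{-b}\operatorname{sech}^2\tau\,\Big(1-\frac{2b\sinh^2\tau}\varphi\Big).$$

*Upper bound.* We have $\varphi\log\rho\le e^z-1=\sinh^2\tau$. Indeed, both sides vanish at $z=0$, and their $z$-derivatives satisfy $1+\log\rho\le1+z\le e^z$. So the bracket is at most $1-2b\log\rho\le\rho^{-2b}$.

Next, $\operatorname{sech}^2\tau\le(\tanh\tau/\tau)^3$. This is Lazarević's inequality. It holds because $\sinh\tau\,\cosh^{-1/3}\tau$ has derivative $\frac23\cosh^{2/3}\tau+\frac13\cosh^{-4/3}\tau\ge1$. Together these bounds give $\ell'\le q^3$.

*Lower bound.* Since $\operatorname{sech}^2\tau=4e^{-\varphi}$ and $b\le1$,

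$$-\ell'\le\frac{2b\rho^{-b}}{\varphi}\,\zeta(\varphi),\qquad\zeta(\varphi)=1-2(\varphi+2)e^{-\varphi}.$$

The function $\zeta$ is increasing and less than $1$, with $\zeta(2)<0$, $\zeta(2.65)<0.35$ and $\zeta(3.35)<0.63$. In particular $\ell'\ge0$ for $\varphi\le2$.

Also $b\rho^{-b}\le\max\{1/\rho,1/e\}$. So the prefactor is at most the decreasing function $\max\{2\varphi_0/\varphi^2,\ 2/(e\varphi)\}$. Its values at $\varphi=2$, $2.65$ and $3.35$ are below $0.7$, $0.395$ and $0.25$. On the intervals $[2,2.65]$, $[2.65,3.35]$ and $[3.35,\infty)$, the product is therefore at most $0.7\cdot0.35$, $0.395\cdot0.63$ and $0.25$, respectively. None of these exceeds $\frac14$. ∎
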